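\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}
\newtheorem{lema}{Lemma}

\def\F{{\cal F}}
\def\G{{\cal G}}
\def\X{{\cal X}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ve{\varepsilon}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf Square estimation via multiplier processes\\ and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the supremum of centered sums of squares over an arbitrary class of functions in terms of linear processes. In the leading term of the inequalities of Bednorz, Dirksen and Mendelson, the chaining functional is replaced by the best constant in a multiplier inequality. We prove that no smaller translation invariant quantity can take its place. The radius of the class may be measured in $L_p$ for any $p>2$, where $p>4$ was needed before, and $p=2$ is impossible. We also derive some consequences for random measurement matrices.
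\end{abstract}

\section{Introduction}

For independent $X_1,\dots,X_N$ and a class of functions $\F$ we study
$$
S_N(f)=\frac1N\sum_{i=1}^N\big(f^2(X_i)-\E f^2(X_i)\big),\qquad f\in\F.
$$
Suppose that $\F\cup\{0\}$ has subgaussian increments with respect to a distance $d$. Put $\alpha=\sup_f d(f,0)$ and $\gamma_2=\gamma_2(\F,d)$. Sharpening \cite{MPT}, Bednorz \cite[Theorem 1]{Bed} and Dirksen \cite{Dir} proved that for $u\gs1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{old}
\sup_{f\in\F}|S_N(f)|\ls C\Big(\frac{\alpha(\gamma_2+\alpha\sqrt u)}{\sqrt N}+\frac{\gamma_2^2+\alpha^2u}{N}\Big).
\end{equation}
The strongest version for general classes that we know of is due to Mendelson \cite[Theorem 1.13]{Men2}, following \cite{Men1,MP}. There the first factor $\alpha$ becomes the $L_p$ radius $d_p$, with $p>4$, and $\gamma_2$ becomes a chaining functional for graded moment norms. Later papers treat the dependence on the subgaussian constant of an isotropic vector \cite{JLPY}, and other powers \cite{ACS,Sha}. All these bounds are expressed through a chaining functional of $\F$.

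We show that the leading term is governed by a quantity which involves no distance. It is the best constant $\ell_q$ in a multiplier inequality for the linear process indexed by $\F$. For every class and all $2<q<p$ we prove
$$
\E\sup_{f\in\F}|S_N(f)|\ls C_{p,q}\Big(\frac{d_p\,\ell_q}{\sqrt N}+\frac{\ell_q^2}{N^{2/q}}\Big).
$$
Under the assumptions of (\ref{old}) we prove that, with probability at least $1-e^{-u}$,
\begin{equation}\label{new}
\sup_{f\in\F}|S_N(f)|\ls C_{p,q}\Big(\frac{d_p(\ell_q+\alpha\sqrt u)}{\sqrt N}+\frac{\gamma_2^2+\alpha^2u}{N}\Big).
\end{equation}
Here $d_p\ls C_p\alpha$ and $\ell_q\ls C_q(\gamma_2+\alpha)$, and in each case the left side can be smaller by an arbitrary factor. Mendelson's inequality is improved in the same two ways.

We first define $\ell_q$ and compare it with the chaining functionals. Next we show that level sets of small measure are nearly covered by the members of a small family. This yields a contraction inequality which gains from small supports, even when the support depends on the function. The main theorems and the optimality of $\ell_q$ follow, and the last section concerns compressed sensing. Several ideas are borrowed. Splitting a square into levels is familiar from Bourgain \cite{Bou}. Covering by a few slightly larger sets is the principle of hypergraph containers \cite{BMS,ST}. Conditioning an exchangeable sequence to bring it close to a product is a known entropy device, see for instance \cite{RT}.

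\section{Multiplier control of a class}

The independent variables $X_1,\dots,X_N$ take values in a measurable space $\X$. We write $\mu$ for the average of their laws, $\|\cdot\|_p$ for the norm of $L_p(\mu)$, and $\mu_A=\mu(\cdot\,|A)$. All classes consist of countably many measurable real functions. We fix $2<q<\infty$ and define $r>2$ by
$$
\frac1q+\frac1r=\frac12 .
$$
The letter $C$ denotes constants that depend only on $q$, and on the exponent $p$ when it is present.

Let $(\ve_i)$ be independent random signs, independent of everything else. For a probability $\nu$ and independent $Y_i$ of law $\nu$ put
$$
R_m(\F,\nu)=\E\sup_{f\in\F}\Big|\sum_{i=1}^m\ve_if(Y_i)\Big|.
$$
Define $\ell_q=\ell_q(\F)$ as the least $\ell$ such that
\begin{equation}\label{ell}
R_m(1_A\F,\mu)\ls \ell\,\sqrt m\,\mu(A)^{1/q}\qquad\mbox{for all }m\gs1\mbox{ and all measurable }A.
\end{equation}
It does not change when convex combinations are added to $\F$. The size of individual functions is measured by
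$$
d_p=\sup_{f\in\F}\|f\|_p,\qquad \sigma_q=\sigma_q(\F)=\int_0^\infty\sup_{f\in\F}\mu(|f|>t)^{1/q}\,dt .
$$
Markov's inequality gives $\sigma_q\ls\frac p{p-q}d_p$ for $p>q$. By monotonicity, $\mu(|f|>t)\ls(\sigma_q/t)^q$.

Besides symmetrization \cite[Lemma 6.3]{LT}, we use three known facts.
\begin{itemize}
\item {\it Contraction} \cite[Theorem 4.12]{LT}. If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then $R_m(\phi\circ\F,\nu)\ls2R_m(\F,\nu)$. Hence $\ell_q(1_U\,\phi\circ\F)\ls2\ell_q(\F)$ for every measurable $U$.
\item {\it Talagrand's inequality}, see \cite{KR}. Let $\xi_i$ be independent. Assume $|g|\ls b$ and $\sum_i\E g^2(\xi_i)\ls v$ for $g\in\G$. Then $Z=\sup_{g\in\G}|\sum_i(g(\xi_i)-\E g(\xi_i))|$ satisfies
\begin{equation}\label{tal}
\P\big(Z>2\E Z+C(\sqrt{vx}+bx)\big)\ls e^{-x},\qquad x>0.
\end{equation}
\item {\it Configuration functions} \cite{BLM}. Let $Y_1,\dots,Y_j$ be independent and let $\Phi=\max_S\#\{i\ls j:Y_i\in S\}$, where $S$ runs over a finite family of sets. Then $\log\E e^{s\Phi}\ls(e^s-1)\E\Phi$ for $s\gs0$. In particular
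\begin{equation}\label{blm}
\P(\Phi=j)\ls(e\,\E\Phi/j)^j .
\end{equation}
\end{itemize}

\begin{lema}\label{basic}
{\rm(a)} $R_m(\F,\mu_A)\ls3\ell_q\sqrt m\,\mu(A)^{-1/r}$ whenever $\mu(A)>0$.

\noindent{\rm(b)} If $R_m(\F,\mu_A)\ls\lambda\sqrt m\,\mu(A)^{-1/r}$ for all such $A$ and all $m$, then $\ell_q\ls\lambda$.

\noindent{\rm(c)} $\E\sup_f|\sum_{i\ls N}\ve_if(X_i)|\ls2R_N(\F,\mu)$.
\end{lema}
\begin{proof}
Let $a=\mu(A)$ and let $B$ be binomial with parameters $n,a$. Then $R_n(1_A\F,\mu)=\E R_B(\F,\mu_A)$, so (b) follows from $\E\sqrt B\ls\sqrt{na}$. For (a) take $n=\lceil m/a\rceil\ls2m/a$, for which $\P(B\gs m)\gs1/2$. Since $R_m$ is nondecreasing in $m$, we get $R_m(\F,\mu_A)\ls2\ell_q\sqrt{2m/a}\,a^{1/q}$.

For (c), generate each $Y_k$ by choosing a uniform index $J_k\in\{1,\dots,N\}$ and then a fresh copy of $X_{J_k}$. Conditionally on the indices, keep one summand for each value in $I=\{J_1,\dots,J_N\}$. Two applications of Jensen's inequality give
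$$
R_N(\F,\mu)\gs\E\sup_f\Big|\sum_{i\in I}\ve_if(X_i)\Big|\gs\P(1\in I)\,\E\sup_f\Big|\sum_{i\ls N}\ve_if(X_i)\Big|,
$$
and $\P(1\in I)\gs1-1/e$.
\end{proof}

To compare $\ell_q$ with chaining we use the graded norms of \cite{Men2},
$$
\|h\|_{(s)}=\sup_{1\ls b\ls s}\|h\|_b/\sqrt b .
$$
For $u\gs2$ put $u_n=2^nu$ and
$$
\Lambda_u=\inf\,\sup_{f\in\F}\sum_{n\gs0}\sqrt{u_n}\,\|\pi_nf-\pi_{n-1}f\|_{(u_n)} .
$$
Here $\pi_{-1}f=0$, and the infimum is over maps $\pi_n:\F\to\F$ with $|\pi_n(\F)|\ls e^{u_n}$ and $\pi_nf\to f$ in $L_1(\mu)$. When the sum is finite, the convergence also holds almost everywhere. We call $\pi_nf-\pi_{n-1}f$ a link of level $n$. There are at most $e^{2u_n}$ such links.

The assumption in (\ref{old}) is that
\begin{equation}\label{subg}
\P(|(f-g)(X_i)|\gs t)\ls2\exp(-t^2/d(f,g)^2),\qquad f,g\in\F\cup\{0\},\ i\ls N,\ t>0 .
\end{equation}
It gives $\|f-g\|_{(s)}\ls Cd(f,g)$ for all $s$. Recall that $\gamma_2=\inf\sup_f\sum_n2^{n/2}d(f,\F_n)$, over sets $\F_n\subset\F$ with $|\F_0|=1$ and $|\F_n|\ls2^{2^n}$. Taking for $\pi_nf$ a nearest point of $\F_{n+\lfloor\log_2u\rfloor}$, we get
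\begin{equation}\label{lamgam}
\Lambda_u\ls C(\gamma_2+\alpha\sqrt u).
\end{equation}
A similar shift of indices shows that Mendelson's functional \cite[Definition 1.7]{Men2} satisfies $\Lambda_u\ls Cv\tilde\Lambda_{s_0,v}(\F)$ for $v\gs2$ and $u=v^22^{s_0-1}$.

\begin{prop}\label{compare}
If $u\gs r$, then $\ell_q+d_r\sqrt u\ls C\Lambda_u$.
\end{prop}
\begin{proof}
The bound on $d_r$ follows by summing $\|h\|_r\ls\sqrt r\|h\|_{(u_n)}$ over the links. Let $a=\mu(A)>0$, $s\gs r$ and $1\ls b\ls s$. Then
\begin{equation}\label{condmom}
\|h\|_{L_b(\mu_A)}\ls a^{-1/r}\|h\|_{\max\{b,r\}}\ls a^{-1/r}\sqrt{rb}\,\|h\|_{(s)} .
\end{equation}
Let $Y_i$ have law $\mu_A$, and put $s'=2\lfloor s/2\rfloor\gs\max\{2,s/2\}$. Comparing even moments with Gaussian ones gives
$$
\Big\|\sum_{i\ls m}\ve_ih(Y_i)\Big\|_{L_{s'}}\ls Ca^{-1/r}\sqrt{ms}\,\|h\|_{(s)} .
$$
Apply this with $s=u_n$ to the links of level $n$. For $x\gs1$, the probability that the sum for some link exceeds $e^6x$ times this bound is at most $\sum_ne^{2u_n}e^{-3u_n}x^{-2}\ls x^{-2}$. Summing along chains and integrating in $x$, we obtain $R_m(\F,\mu_A)\ls Ca^{-1/r}\sqrt m\,\Lambda_u$. Now use Lemma \ref{basic}(b).
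\end{proof}

\begin{rema}\rm
There is no reverse inequality. Let $\mu(B)=\beta\ls1/2$ and $\F=\{1_B\zeta_j:j\ls n\}$, where the signs $\zeta_j$ are independent of each other and of $B$. Then $\ell_q\ls C\beta^{1/r}\sqrt{\log n}$. For $s\gs\log(2/\beta)$, distinct elements of $\F$ are at $\|\cdot\|_{(s)}$-distance at least $c/\sqrt{\log(1/\beta)}$. So $\Lambda_u\gs c\sqrt{\log n/\log(1/\beta)}$ for large $n$.
\end{rema}

\section{The covering inequality for one level}

In this section $\lambda,\beta>0$, and $\G$ is a finite class of functions with values in $[0,1]$ such that
\begin{equation}\label{G}
\ell_q(\G)\ls\lambda,\qquad\int g\,d\mu\ls\beta\quad\mbox{for all }g\in\G .
\end{equation}
Let $H_m=\bigcup_{g\in\G}\{g=1\}^m\subset\X^m$ be the set of $m$-tuples that are covered by one level set. Put $a_m=\mu^m(H_m)$ and $a_0=1$. Any $j$ coordinates of a point of $H_m$ form a point of $H_j$.

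\begin{prop}\label{key}
There is $K\gs1$, depending only on $q$, such that for all $m\gs1$
$$
a_m\ls\rho_m^m,\qquad\mbox{where }\ \rho_m=K\max\{\beta,(\lambda/\sqrt m)^r\}.
$$
\end{prop}
\begin{proof}
Put $L=e^{24r}$ and choose $K$ so large that $\eta=20LK^{-1/r}<e^{-18r}$.

We begin with an estimate inside a fixed set $A$ of positive measure. Let $Y_i$ have law $\mu_A$ and let $\Phi=\max_g\#\{i\ls j:g(Y_i)=1\}$. Since $\Phi\ls\max_g\sum_{i\ls j}g(Y_i)$, symmetrization and Lemma \ref{basic}(a) give
$$
\E\Phi\ls j\beta/\mu(A)+6\lambda\sqrt j\,\mu(A)^{-1/r}.
$$
By (\ref{blm}),
\begin{equation}\label{local}
\mu^j(H_j\cap A^j)^{1/j}\ls e\big(\beta+6\lambda j^{-1/2}\mu(A)^{1-1/r}\big).
\end{equation}
This is also true when $\mu(A)=0$. Taking $j=1$ and $A=H_1$, we get $a_1\ls\max\{2e\beta,(12e\lambda)^r\}\ls\rho_1$.

Suppose that the proposition fails. Let $m\gs2$ be the first integer with $a_m>\rho_m^m$, and write $\rho=\rho_m$. For $j<m$ we have $\rho_j\ls\rho(m/j)^{r/2}$ and $(m/j)^j\ls e^m$. Therefore
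\begin{equation}\label{ind}
a_j\ls\rho^je^{rm},\qquad0\ls j<m .
\end{equation}
Also $\beta\ls\rho/K$ and $\lambda/\sqrt m\ls(\rho/K)^{1/r}$. If $\mu(A)\ls L\rho$ and $j\ls m$, the right side of (\ref{local}) is thus at most $\eta\rho\sqrt{m/j}$. Hence
\begin{equation}\label{gain}
\mu^j(H_j\cap A^j)\ls(\eta\rho)^je^m\qquad\mbox{if }\mu(A)\ls L\rho,\ \ j\ls m .
\end{equation}
We shall find a set $A$ of this size which contains many coordinates of a typical point of $H_m$. This will contradict (\ref{gain}).

Let $(W_1,\dots,W_m)$ have the exchangeable law $\mu^m(\cdot\,|H_m)$. Write $D(\cdot\|\cdot)$ for relative entropy, and let $D_j$ be the entropy of the law of $(W_1,\dots,W_j)$ relative to $\mu^j$. As $\G$ is finite, all densities below take finitely many values. By the chain rule,
$$
D_{j+1}-D_j=\E D\big({\cal L}(W_{j+1}|W_1,\dots,W_j)\,\|\,\mu\big).
$$
These increments are nondecreasing in $j$, by exchangeability and convexity of entropy. Put $w=\lfloor m/2\rfloor\gs m/3$. Since $D_m=\log(1/a_m)$ and $(W_1,\dots,W_w)\in H_w$, we have
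$$
D_{2w}\ls\frac{2w}mD_m\ls2w\log\frac1\rho,\qquad D_w\gs\log\frac1{a_w}\gs w\log\frac1\rho-rm .
$$
Let $\tau$ be the conditional law of $(W_{w+1},\dots,W_{2w})$ given $W_1,\dots,W_w$. It is carried by $H_w$, and all its one-dimensional marginals equal the same random measure $\nu$. We have
$$
\E D(\nu\|\mu)=D_{w+1}-D_w\gs D_w/w,\qquad D(\tau\|\nu^w)=D(\tau\|\mu^w)-wD(\nu\|\mu).
$$
Consequently
\begin{align}
\E D(\tau\|\mu^w)&=D_{2w}-D_w\ls w\log(1/\rho)+rm,\label{ent1}\\
\E D(\tau\|\nu^w)&\ls D_{2w}-2D_w\ls2rm.\label{ent2}
\end{align}
Define $A=\{d\nu/d\mu>1/(L\rho)\}$, so that $\mu(A)\ls L\rho$. For $y\in\X^w$ let $J(y)=\{i:y_i\in A\}$, and put $\bar J=\E\int|J|\,d\tau$. We use twice the variational inequality
\begin{equation}\label{dv}
\int\psi\,d\tau\ls D(\tau\|Q)+\log\int_{H_w}e^\psi\,dQ,
\end{equation}
valid for every probability $Q$ on $\X^w$.

First take $Q=\nu^w$. Fix one of the $2^w$ values of $J(y)$ and let $j=w-|J|$. The $j$ coordinates outside $J$ lie in $H_j\cap(A^c)^j$, a set of $\nu^j$-measure at most $(L\rho)^{-j}a_j$. By (\ref{ind}),
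$$
\int_{H_w}L^{w-|J|}\,d\nu^w\ls2^we^{rm}\ls e^{2rm}.
$$
Now (\ref{dv}) and (\ref{ent2}) give $(w-\bar J)\log L\ls4rm$. Thus $\bar J\gs w-m/6\gs m/6$.

Next take $Q=\mu^w$. Use (\ref{gain}) for the coordinates in $J$ and (\ref{ind}) for the others. This gives
$$
\int_{H_w}\rho^{-w}\eta^{-|J|}\,d\mu^w\ls2^we^me^{rm}\ls e^{2rm}.
$$
By (\ref{dv}) and (\ref{ent1}), $\bar J\log(1/\eta)\ls3rm$. Hence $\log(1/\eta)\ls18r$, contrary to the choice of $K$.
\end{proof}

\begin{coro}\label{cont}
Under (\ref{G}) there is a family $\cal C$ of sets, each of measure at most $C\beta$, with $\log|{\cal C}|\ls C\lambda^2\beta^{-2/r}$ and with the following property. For every $g\in\G$ some $B\in\cal C$ satisfies $\mu(\{g=1\}\setminus B)\ls\beta/2$.
\end{coro}
\begin{proof}
Call a measurable set large if it has measure greater than $\beta/2$ and is contained in some $\{g=1\}$. If there is no large set, take ${\cal C}=\{\emptyset\}$. Otherwise Lemma \ref{basic}(a), applied to a large set and a single observation, gives $1\ls3\lambda(\beta/2)^{-1/r}$. So $m=\lceil\lambda^2\beta^{-2/r}\rceil$ is at most $C\lambda^2\beta^{-2/r}$. Proposition \ref{key} gives $a_m\ls(K\beta)^m$.

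Let $S_1,\dots,S_n$ be large sets whose pairwise intersections have measure at most $\beta/(8K)$. The function $h=\sum_i1_{S_i^m}$ vanishes outside $H_m$, and $I=\int h\,d\mu^m\gs n(\beta/2)^m$. By the Cauchy--Schwarz inequality,
$$
1\ls\frac{a_m}{I^2}\int h^2\,d\mu^m\ls(K\beta)^m\Big(\frac1I+\frac{n^2}{I^2}\Big(\frac\beta{8K}\Big)^m\Big)\ls\frac{(2K)^m}n+2^{-m}.
$$
Hence $n\ls(4K)^m$, and we may take the family to be maximal. Then every large set meets some $S_i$ in measure greater than $\beta/(8K)$.

Start from $\{g=1\}$, which has measure at most $\beta$. As long as the remaining set is large, remove from it such an $S_i$. This stops after at most $8K$ steps. We may therefore let $\cal C$ consist of all unions of at most $8K$ of the sets $S_i$.
\end{proof}

\section{The contraction inequality for small supports}

If all the functions $\phi\circ f$ vanished outside one set of measure $\beta$, contraction and (\ref{ell}) would give $R_N(\phi\circ\F,\mu)\ls2\ell_q\sqrt N\beta^{1/q}$. We now obtain the same order when the set depends on $f$.

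\begin{prop}\label{contr}
Let $t,\ell>0$ and $\ell_q(\F)\ls\ell$. Assume that $\mu(|f|>t)\ls\beta$ for all $f\in\F$. Let $\phi:\R\to[0,2t]$ be $1$-Lipschitz and vanish on $[-2t,2t]$. Then
$$
R_N(\phi\circ\F,\mu)\ls C\ell\sqrt N\max\{\beta,\beta_*\}^{1/q},\qquad\beta_*=\Big(\frac\ell{t\sqrt N}\Big)^{q/(q-1)} .
$$
\end{prop}
\begin{proof}
We may assume that $\F$ is finite and that $\beta\gs\beta_*$. For $n\gs0$ put
$$
\beta_n=2^{-n}\beta,\qquad t_n=2t-\frac t{n+1},\qquad\lambda_n=\frac{2(n+2)^2\ell}t .
$$
Let $\psi_n(x)$ equal $0$ for $|x|\ls t_n$, equal $1$ for $|x|\gs t_{n+1}$, and be affine in $|x|$ in between. For each $f$ we construct sets $\emptyset=U_0(f)\subset U_1(f)\subset\dots$ with
$$
\mu(\{|f|>t_n\}\setminus U_n(f))\ls\beta_n,\qquad\mu(U_{n+1}(f)\setminus U_n(f))\ls C\beta_n .
$$
Suppose the sets $U_n(f)$ are given. For each of their values $U$, the class
$$
\G_{n,U}=\{1_{U^c}\,\psi_n\circ f:\ U_n(f)=U\}
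$$
satisfies (\ref{G}) with $\lambda_n,\beta_n$, by contraction. We form $U_{n+1}(f)$ by adding to $U$ the set which Corollary \ref{cont} assigns to $1_{U^c}\psi_n\circ f$.

Summing a geometric series, we see that the pair $(U_n(f),U_{n+1}(f))$ takes at most $e^{k_n}$ values, where $k_n=C_0\lambda_n^2\beta_n^{-2/r}$ and $C_0=C_0(q)\gs1$. Let $n_*$ be the last $n$ with $\beta_n\gs\beta_*$. For $n\ls n_*$ we have $\ell/t\ls\sqrt N\beta_n^{1-1/q}$. Since $2/q+2/r=1$, it follows that
\begin{equation}\label{kn}
k_n\ls C(n+2)^4N\beta_n,\qquad t\sqrt{N\beta_nk_n}+tk_n\ls C(n+2)^4\ell\sqrt N\beta_n^{1/q}.
\end{equation}
With $B_n(f)=U_{n+1}(f)\setminus U_n(f)$, write
\begin{equation}\label{split}
\phi\circ f=\sum_{n<n_*}1_{B_n(f)}\,\phi\circ f+1_{U_{n_*}(f)^c}\,\phi\circ f .
\end{equation}

Let $Y_1,\dots,Y_N$ be independent with law $\mu$. Fix $n<n_*$. For each value $B$ of $B_n(f)$ put
$$
Z_B=\sup_{f\in\F}\Big|\sum_{i\ls N}\ve_i1_B(Y_i)\phi(f(Y_i))\Big|.
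$$
The set $B$ is fixed here, so contraction and (\ref{ell}) give $\E Z_B\ls C\ell\sqrt N\beta_n^{1/q}$. Apply (\ref{tal}) with $b=2t$ and $v=Ct^2N\beta_n$, and take a union bound over $B$. We get
\begin{equation}\label{pieces}
\E\max_BZ_B\ls C\big(\ell\sqrt N\beta_n^{1/q}+t\sqrt{N\beta_nk_n}+tk_n\big)\ls C(n+2)^4\ell\sqrt N\beta_n^{1/q}.
\end{equation}
(If $k_n<\log2$, there is only one $B$ and no union bound is needed.)

Now let $n=n_*$. Since $t_{n+1}<2t$, the last term of (\ref{split}) contributes at most $2t\,\E V$, where
$$
V=\max_U\max_{g\in\G_{n,U}}\#\{i\ls N:g(Y_i)=1\}.
$$
Put $x=\max\{k_n,2e^2KN\beta_n\}$. For an integer $m\gs x$ we have $(\lambda_n/\sqrt m)^r\ls\beta_n$. Proposition \ref{key} then gives
$$
\P(V\gs m)\ls e^{k_n}\binom Nm(K\beta_n)^m\ls\Big(\frac x{2m}\Big)^m\ls2^{-m}x .
$$
Thus $\E V\ls2x\ls C(n+2)^4N\beta_n$ by (\ref{kn}). Since $\beta_n<2\beta_*$, we also have $tN\beta_n\ls2\ell\sqrt N\beta_n^{1/q}$. So $2t\,\E V$ is bounded by the right side of (\ref{pieces}). The proposition follows because $\sum_n(n+2)^42^{-n/q}$ converges.
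\end{proof}

For $M>0$ define
$$
Z_M=\sup_{f\in\F}\Big|\frac1N\sum_{i=1}^N(f^2\wedge M^2)(X_i)-\int f^2\wedge M^2\,d\mu\Big|.
$$

\begin{coro}\label{trunc}
If $\ell\gs\ell_q$ and $\ell>0$, then
$$
\E Z_M\ls\frac{C\ell}{\sqrt N}\Big(\sigma_q+\Big(\frac{M^{q-2}\ell}{\sqrt N}\Big)^{1/(q-1)}\Big).
$$
\end{coro}
\begin{proof}
Let $t$ run over $M/4,M/8,\dots$. Then
$$
x^2\wedge M^2=\sum_t8t\,\phi_t(x),\qquad\phi_t(x)=\frac{x^2\wedge16t^2-x^2\wedge4t^2}{8t},
$$
and each $\phi_t$ satisfies the assumptions of Proposition \ref{contr}. By symmetrization and Lemma \ref{basic}(c),
$$
\E Z_M\ls\frac{C\ell}{\sqrt N}\sum_t\Big(t\sup_f\mu(|f|>t)^{1/q}+\Big(\frac{t^{q-2}\ell}{\sqrt N}\Big)^{1/(q-1)}\Big).
$$
The first terms add up to at most $2\sigma_q$. The second terms form a geometric series.
\end{proof}

\section{Square estimation without a distance}

We come to the main result. It makes no assumption on the increments of $\F$. For real $k\gs0$ write
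$$
\|f\|_{[k]}=\max_{|I|\ls k}\Big(\sum_{i\in I}f^2(X_i)\Big)^{1/2},\qquad I\subset\{1,\dots,N\}.
$$

\begin{theo}\label{main}
Let $q>2$. Let $\sigma\gs\sigma_q(\F)$ and $\ell\gs\ell_q(\F)$ be positive numbers, and put $\Delta=\sigma\ell/\sqrt N$.

\noindent{\rm(i)} We have
$$
\E\sup_{f\in\F}|S_N(f)|\ls C\Big(\Delta+\frac{\ell^2}{N^{2/q}}\Big),\qquad\E\sup_{f\in\F}(-S_N(f))_+\ls C\Delta .
$$
{\rm(ii)} Let $u\gs1$ and $\sigma\ell\gs d_4^2\sqrt u$. With probability at least $1-e^{-u}$, every $f\in\F$ satisfies
$$
-C\Delta\ls S_N(f)\ls C\Delta+\frac1N\|f\|_{[k]}^2,\qquad k=C\max\Big\{u,\ N\Big(\frac\Delta{\sigma^2}\Big)^{r/2}\Big\}.
$$
\end{theo}
\begin{proof}
(i) Let $F=\sup_f|f|$. Lemma \ref{basic}(a) with $m=1$ and $A=\{F>t\}$ gives $\mu(F>t)\ls(3\ell/t)^r$. Hence
$$
\E\sup_f|S_N(f)|\ls\E Z_M+2\int(F^2-M^2)_+\,d\mu\ls\E Z_M+C\ell^rM^{2-r}.
$$
Take $M=\ell N^{1/r}$. The last term above and the second term in Corollary \ref{trunc} are then both at most $C\ell^2N^{-2/q}$. This proves the first bound.

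Next put $M_0=\sigma(\sigma^2/\Delta)^{1/(q-2)}$. Corollary \ref{trunc} gives $\E Z_M\ls C\Delta$ for all $M\ls M_0$. From $\mu(|f|>t)\ls(\sigma/t)^q$ we get
\begin{equation}\label{bias}
\int(f^2-M_0^2/4)_+\,d\mu\ls C\sigma^qM_0^{2-q}=C\Delta .
\end{equation}
So $-S_N(f)\ls Z_{M_0}+C\Delta$, which proves the second bound.

(ii) Let $M_1^2=N\Delta/u$ and $M=\min\{M_0,M_1\}$. We have
$$
\int(f^2-M_1^2/4)_+\,d\mu\ls4d_4^4/M_1^2\ls4\Delta .
$$
Together with (\ref{bias}), this gives $\int(f^2-M^2/4)_+\,d\mu\ls C\Delta$. Moreover $d_4^2\sqrt{u/N}+M^2u/N\ls2\Delta$. By (\ref{tal}) with $x=u+1$, we have $Z_M+Z_{M/2}\ls C\Delta$ with probability at least $1-e^{-u}$.

On this event the empirical means of $f^2\wedge M^2$ and of $f^2\wedge(M^2/4)$ both lie within $C\Delta$ of $\int f^2d\mu$. The lower bound follows at once. Subtracting the two means shows that
$$
\#\{i:|f(X_i)|>M\}\ls CN\Delta/M^2\ls k .
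$$
The sums of $f^2(X_i)$ and of $(f^2\wedge M^2)(X_i)$ therefore differ by at most $\|f\|_{[k]}^2$, which gives the upper bound.
\end{proof}

The functional $\gamma_2$ depends only on differences of elements of $\F$, so it is the same for all translates $\F+\xi$. The next result identifies the best coefficient with this property, for each class separately.

\begin{prop}\label{best}
Let the $X_i$ have a common atomless law $\mu$, and let $\F$ be finite with $\sigma_q(\F)<\infty$. Let $\Gamma_q$ be the infimum of those $\Gamma$ for which there are finite numbers $b_N$ such that
$$
\E\sup_{f,g\in\F+\xi}\big(S_N(f)-S_N(g)\big)\ls\frac{\sigma_q(\F+\xi)\,\Gamma}{\sqrt N}+b_N
$$
for all $N$ and all bounded measurable $\xi$. Then
$$
\tfrac12\,\ell_q(\F-\F)\ls\Gamma_q\ls C\,\ell_q(\F-\F).
$$
\end{prop}
\begin{proof}
Write $\ell=\ell_q(\F-\F)$ and fix $f_0\in\F+\xi$. For $f\in\F+\xi$ and $h=f-f_0$,
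$$
S_N(f)-S_N(f_0)=S_N(h)+\frac2N\sum_{i\ls N}\Big((f_0h)(X_i)-\int f_0h\,d\mu\Big).
$$
The functions $h$ belong to $\F-\F$, and $\sigma_q(\F+\xi-f_0)\ls3\sigma_q(\F+\xi)$. So Theorem \ref{main}(i) bounds the first term. For the second, symmetrize, absorb the sign of $f_0(X_i)$ into $\ve_i$, and write $|f_0|=\int_0^\infty1_{\{|f_0|>t\}}dt$. By (\ref{ell}) its expected supremum is at most $4\sigma_q(\F+\xi)\ell/\sqrt N$. This proves the upper bound, with $b_N=C\ell^2N^{-2/q}$.

For the lower bound fix $A$. By Lyapunov's convexity theorem there is $\xi$ with $|\xi|=1_A$ and $\int\xi f\,d\mu=0$ for all $f\in\F$. For $s>0$ we have $\sigma_q(\F+s\xi)\ls2s\mu(A)^{1/q}+2\sigma_q(\F)$ and
$$
S_N(f+s\xi)-S_N(g+s\xi)=S_N(f)-S_N(g)+\frac{2s}N\sum_{i\ls N}(\xi(f-g))(X_i).
$$
Divide the assumed inequality for $s\xi$ by $s$, and let $s\to\infty$. We obtain
$$
\E\sup_{h\in\F-\F}\Big|\sum_{i\ls N}(\xi h)(X_i)\Big|\ls\Gamma\sqrt N\mu(A)^{1/q}.
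$$
The summands are centered, so inserting random signs costs at most a factor $2$. The signs then allow us to replace $\xi$ by $1_A$. Hence $\ell\ls2\Gamma$.
\end{proof}

\begin{rema}\rm
Let the $X_i$ have law $\mu$, and let $\F$ consist of the indicators of $n$ equal parts of a set $B$. Then $R_m(1_A\F,\mu)\ls\sqrt{m\mu(A\cap B)}$.

If $\mu(B)=1/N$, then $\ell_q^2N^{-2/q}\ls1/N$. As $n\to\infty$ we have $\sigma_q\to0$, while $\E\sup_f|S_N(f)|\gs c/N$. So the second term in Theorem \ref{main}(i) cannot be reduced in general.

If $B=\X$, then $\ell_2\ls1$ and $\sigma_2=n^{-1/2}$. The central limit theorem gives $\liminf_N\sqrt N\,\E\sup_f|S_N(f)|\gs c\sqrt{(\log n)/n}$. So the theorem is false for $q=2$.
\end{rema}

\section{Square estimation under control of increments}

When $\Lambda_u$ is finite, the few large observations left over in Theorem \ref{main}(ii) can be estimated by chaining. The following lemma adapts the analysis of coordinate projections in \cite{MP,Men2}.

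\begin{lema}\label{top}
Let $2<q<p$ and $u\gs2$. With probability at least $1-e^{-u}$,
$$
\|f\|_{[k]}^2\ls C\big(\Lambda_u^2+d_p^2N(k/N)^{1-2/q}\big)\qquad\mbox{for all }f\in\F,\ k\gs0.
$$
\end{lema}
\begin{proof}
It is enough to treat integers $k\ls N$. Take maps $\pi_n$ that attain $\Lambda_u$ up to a factor $2$. Let $\chi(j)=j\log(eN/j)$, with $\chi(0)=0$; this function increases on $[0,N]$. Let $\epsilon=p/q-1$, and let $j_n$ be the largest $j\in\{0,\dots,N\}$ with $\epsilon\chi(j)\ls3u_n$. For a symmetric function $\Psi\gs0$ of $j$ variables,
\begin{equation}\label{sub}
\E\sum_{|I|=j}\Psi((X_i)_{i\in I})\ls\frac{N^j}{j!}\int\Psi\,d\mu^j\ls e^{\chi(j)}\int\Psi\,d\mu^j .
\end{equation}

Let $f_i^*$ be the $i$-th largest of the numbers $|f(X_1)|,\dots,|f(X_N)|$, and put $b_i=ed_p(eN/i)^{1/q}$. By (\ref{sub}) and Markov's inequality, $\P(f_i^*>b_i)\ls e^{-i-\epsilon\chi(i)}$ for $f\in\F$. So outside an event of probability $e^{-2u_n}$,
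\begin{equation}\label{ev1}
(\pi_nf)_i^*\ls b_i\qquad\mbox{for all }f\in\F,\ i>j_n .
\end{equation}

Let $\|h\|_{(u_n)}\ls1$ and $a=\lfloor u_n/2\rfloor\gs u_n/4$. For integers $l\ls a$ we have $\int h^{2l}d\mu\ls(2e)^ll!$. Comparison with a sum of exponential variables, together with (\ref{sub}) and $j_n\ls\chi(j_n)\ls3u_n/\epsilon$, gives
$$
\E\|h\|_{[j_n]}^{2a}\ls e^{\chi(j_n)}(2e(j_n+a))^a\ls(Cu_n)^a .
$$
By Markov's inequality and a union bound over the links, outside an event of probability $e^{-2u_n}$,
\begin{equation}\label{ev2}
\|\pi_nf-\pi_{n-1}f\|_{[j_n]}\ls C\sqrt{u_n}\,\|\pi_nf-\pi_{n-1}f\|_{(u_n)}\qquad\mbox{for all }f\in\F .
\end{equation}
Thus (\ref{ev1}) and (\ref{ev2}) hold for all $n$ with probability at least $1-e^{-u}$.

On this event fix $f$. Let $s_n$ be the sum of the right sides of (\ref{ev2}) over the levels up to $n$, and let $B_k^2=\sum_{i\ls k}b_i^2$. We claim that $\|\pi_nf\|_{[k]}\ls s_n+B_k$ for all $k$. This is trivial for $n=-1$. For $k\ls j_n$ the induction step is the triangle inequality and (\ref{ev2}). For $k>j_n$, (\ref{ev1}) then gives
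$$
\|\pi_nf\|_{[k]}^2\ls(s_n+B_{j_n})^2+B_k^2-B_{j_n}^2\ls(s_n+B_k)^2 .
$$
Finally let $n\to\infty$, and use $s_n\ls C\Lambda_u$ and $B_k^2\ls Cd_p^2N^{2/q}k^{1-2/q}$.
\end{proof}

\begin{theo}\label{second}
Let $2<q<p$ and $u\gs2$. With probability at least $1-2e^{-u}$,
$$
\sup_{f\in\F}|S_N(f)|\ls C\Big(\frac{d_p(\ell_q+d_r\sqrt u)}{\sqrt N}+\frac{\Lambda_u^2}N\Big).
$$
In particular, under (\ref{subg}), inequality (\ref{new}) holds for every $u\gs1$ with probability at least $1-e^{-u}$.
\end{theo}
\begin{proof}
Define $\bar p$ by $2/\bar p=1/p+1/r$. Then $\bar p>4$, and H\"older's inequality gives $d_4^2\ls d_{\bar p}^2\ls d_pd_r$. So Theorem \ref{main}(ii) applies with
$$
\sigma=\frac p{p-q}\,d_p,\qquad\ell=\ell_q+d_r\sqrt u .
$$
It remains to show that $\sup_f\|f\|_{[k]}^2\ls C(\Lambda_u^2+N\Delta)$ with probability at least $1-e^{-u}$.

If $k=CN(\Delta/\sigma^2)^{r/2}$, this follows from Lemma \ref{top}, because $1-2/q=2/r$ and $d_p\ls\sigma$. If $k=Cu$, apply Lemma \ref{top} with the exponents $4<\bar p$, and note that $d_{\bar p}^2\sqrt{Nu}\ls N\Delta$.

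For the last assertion replace $u$ by $u+1$, and use (\ref{lamgam}) and $d_r\ls C\alpha$.
\end{proof}

Proposition \ref{compare} now turns Theorem \ref{second} into a bound by chaining quantities alone.

\begin{coro}\label{chain}
For every $p>2$ there are $C_p$ and $u_p$ such that for $u\gs u_p$, with probability at least $1-2e^{-u}$,
$$
\sup_{f\in\F}|S_N(f)|\ls C_p\Big(\frac{d_p\Lambda_u}{\sqrt N}+\frac{\Lambda_u^2}N\Big).
$$
\end{coro}

For $p>4$ one can take $q=4$ and $u_p=4$, and this is Mendelson's inequality \cite[(1.17)]{Men2}. By (\ref{lamgam}) it contains (\ref{old}). The range $p>2$ cannot be enlarged. Indeed, let $\F=\{1_B\}$ with $\mu(B)=\beta$ small, and let the $X_i$ have law $\mu$. Then $\sqrt NS_N(1_B)$ is asymptotically normal with variance $\beta(1-\beta)$, whereas $d_2\Lambda_u\ls C\sqrt{u\beta/\log(1/\beta)}$. The same obstruction appears in \cite{JLPY}.

\section{Compressed sensing}

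Let $X_1,\dots,X_N$ be independent isotropic vectors in $\R^n$, and let $\mathsf A$ be the matrix with rows $X_i/\sqrt N$. For a subset $T$ of the unit sphere and a standard Gaussian vector $G$ put
$$
\delta(T)=\sup_{x\in T}\big||\mathsf Ax|_2^2-1\big|,\qquad w(T)=\E\sup_{x\in T}|\langle G,x\rangle| .
$$
If $T$ consists of the $m$-sparse unit vectors, then $\delta(T)$ is the restricted isometry constant of order $m$, and $w(T)^2\ls Cm\log(en/m)$. We apply our results to the functions $\langle\cdot,x\rangle$, with $x$ in a countable dense subset of $T$. Assume that for some $p>2$
\begin{equation}\label{marg}
\big(\E|\langle X_i,x\rangle|^p\big)^{1/p}\ls\kappa,\qquad x\in T,\ i\ls N .
\end{equation}

Suppose first that all one-dimensional marginals of the $X_i$ have subgaussian norm at most $\alpha$. The majorizing measure theorem \cite{Tal} gives $\gamma_2\ls C\alpha w(T)$. Let $\delta\ls1$ and $u\gs1$. By Corollary \ref{chain}, $\delta(T)\ls\delta$ with probability at least $1-e^{-u}$ as soon as
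$$
N\gs C\kappa^2\alpha^2\delta^{-2}(w(T)^2+u).
$$
In place of $\kappa^2\alpha^2$, inequality (\ref{old}) gives $\alpha^4$. The result of \cite{JLPY} gives $\alpha^2\log(e\alpha)$, which is optimal without (\ref{marg}). Thus a bounded moment of any order above two removes the logarithm. Our constants grow quickly as $p\to2$, and we do not recover the bound of \cite{JLPY} itself.

Theorem \ref{main} also applies when only the coordinates are subgaussian. They may depend on each other.

\begin{coro}
Let $T$ be invariant under permutations and sign changes of coordinates. Assume (\ref{marg}), and assume that each coordinate of each $X_i$ has subgaussian norm at most $\kappa$. Then for $2<q<p$
$$
\E\,\delta(T)\ls C\kappa^2\Big(\frac{w(T)}{\sqrt N}+\frac{w(T)^2}{N^{2/q}}\Big),\qquad
\E\sup_{x\in T}(1-|\mathsf Ax|_2^2)_+\ls C\kappa^2\frac{w(T)}{\sqrt N}.
$$
\end{coro}
\begin{proof}
Since $\sigma_q\ls C\kappa$, it suffices to prove $\ell_q\ls C\kappa w(T)$. We use order statistics, as in \cite{Men3}. Let $Y_i$ be independent with law $\mu_A$, and put $Z=m^{-1/2}\sum_{i\ls m}\ve_iY_i$. By (\ref{condmom}), $\E\exp(Z_j^2/b^2)\ls2$ for every coordinate $j$, with $b=C\kappa\mu(A)^{-1/r}$. Let $V=n^{-1}\sum_j\exp(Z_j^2/b^2)$, so that $V\gs1$ and $\E V\ls2$. The nonincreasing rearrangement of $(|Z_j|)$ satisfies
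$$
Z_j^*\ls b\sqrt{\log(Vn/j)}\ls b\sqrt{1+\log V}\,z_j,\qquad z_j=\sqrt{\log(en/j)}.
$$
The norm $\|y\|=\sup_{x\in T}|\langle y,x\rangle|$ is invariant under permutations and sign changes. Hence $\E\|Z\|\ls Cb\|z\|$.

For $j\ls\lceil n/2\rceil$ we have $\E G_j^*\gs cz_j$, and the remaining coordinates of $z$ are dominated by these first ones. So $\|z\|\ls C\|\E G^*\|\ls Cw(T)$. Lemma \ref{basic}(b) now gives the required bound.
\end{proof}

Fix $\eta>0$ and take $q$ close to $2$. The corollary gives the Gaussian rate $w(T)/\sqrt N$ whenever $N\gs w(T)^{2+\eta}$, with a constant that depends only on $p$, $\kappa$ and $\eta$. The lower estimate has this rate for every $N$. For sparse vectors and bounded coordinates, the bound of \cite{BDJR} does not need (\ref{marg}) and can be better at fixed $\delta$, but it has additional logarithms in front of $\delta^{-2}$.

\end{document}
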